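\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\def\SE{\widehat{\operatorname{SE}}}
\def\mL{\mathcal L}
\def\mW{\mathcal W}
\def\mA{\mathcal A}
\def\mI{\mathcal I}
\def\mG{\mathcal G}
\def\one{\mathbf 1}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\tge{\widehat\theta_{\rm ge}}
\def\tr{\operatorname{tr}}

\begin{document}
\begin{center}
{\bf\Large The Exact Statistical Price of Network Imbalance\\[3pt] in Decentralized Federated Learning}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider federated learning on a directed network of $M$ clients. Each client knows whom it listens to, but not who listens to it. Network gradient descent (NGD) is known to be statistically efficient if such a network is almost balanced. We determine what imbalance costs when arbitrary algorithms are allowed. Consider the rapidly mixing networks with imbalance at most $\delta$. For homogeneous data, the minimax mean squared error with $o(M)$ bits per client is asymptotically $1+\delta^2$ times that of the global estimator. NGD with a suitable learning rate schedule attains this constant with polylogarithmically many bits, and the lower bound holds on networks of bounded degree. For heterogeneous data, the global estimator becomes computable at $M\delta^2$ bits per client, up to logarithmic factors. We also find the optimal error below this threshold, to the same precision. The lower bounds follow from a general inequality for any number of terminals whose joint data distribution has connected support. It shows that sublinear interactive communication carries only the Fisher information of the marginal empirical distributions.
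\end{abstract}

\section{INTRODUCTION}

This article concerns the statistical limits of decentralized federated learning. A sample of size $N$ is spread over $M$ clients, and there is no central machine. Each client broadcasts messages and receives the broadcasts of some other clients. Links may work in one direction only, so a client need not know who hears it. The goal is for every client to obtain an estimator as good as the global one, which is computed from the pooled sample.

The simplest method for this task alternates neighborhood averaging with local gradient steps \citep{yuan}. Most of its statistical theory assumes a doubly stochastic weighting matrix $W$ \citep{richards,gu}. \citet{wu} removed this assumption. They studied the equal-weight version, called network gradient descent (NGD), and measured imbalance by the standard deviation $\SE(W)$ of the column sums of $W$. For small learning rates, they proved efficiency when $\SE(W)=o(M^{-1/2})$ for homogeneous data, and when $\SE(W)=o(N^{-1/2})$ for heterogeneous data. These are sufficient conditions for one algorithm. They leave open whether imbalance is a weakness of NGD or an obstacle to every algorithm.

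The standard corrections for imbalance need extra resources. Push-sum methods require each client to know its number of listeners \citep{kempe,nedic}. Methods that avoid this requirement exchange vectors of length $M$ \citep{mai,xin,liang}. Lower bounds are also available. \citet{hendrickx} treat deterministic anonymous clients, and \citet{liang} bound the iterations of linear-spanning methods. The closest result is that of \citet{kuhn}. They showed that counting the nodes of a directed network to relative error $\epsilon$ can take $\Omega(\min\{M,\epsilon^{-2}\})$ bits per node. Their proof uses two nodes that listen to overlapping sets, together with the Gap-Hamming theorem of \citet{cr}. None of these results describes statistical efficiency as a function of imbalance; see Table 1.

\begin{table}[h]\small\centering
\caption{Results for directed networks. Only the first row assumes known out-degrees.}
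\begin{tabular}{lll}
\hline
Literature & Algorithms & Conclusion\\
\hline
\citet{kempe} & Push-sum & Exact averaging\\
\citet{mai} & Length-$M$ messages & Exact minimization\\
\citet{liang} & Linear-spanning & Iteration complexity\\
\citet{kuhn} & All & Order of the cost of counting\\
\citet{wu} & NGD & Sufficient balance conditions\\
\hline
This article & All & Exact efficiency; communication threshold\\
\hline
\end{tabular}
\end{table}

We give such a description for the rapidly mixing networks considered by \citet{wu}, under a logarithmic bound on the diameter. Imbalance is measured by a number $\delta$ that is within a constant factor of $\SE(W)$. There are three results. First, for homogeneous data and $o(M)$ bits per client, the best possible efficiency is exactly $1/(1+\delta^2)$, and NGD attains it. Second, for heterogeneous data, about $M\delta^2$ bits per client are necessary and sufficient for computing the global estimator. Thus the sum of squared column imbalances of $W$ is, up to logarithms, a communication complexity. Third, we prove the information inequality behind both lower bounds. Our exact constant needs arbitrarily many terminals with dependent data, and no constant factor may be lost. Known two-terminal bounds do not provide this.

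Section 2 states the results. Section 3 discusses their scope. The article is theoretical, and the proofs are collected in Appendices A and B.

\section{METHODOLOGY}

\subsection{Networks and Algorithms}

Let $a_{mk}=1$ if client $m$ listens to client $k\ne m$, and let $a_{mk}=0$ otherwise. The weighting matrix $W$ has entries $a_{mk}/\sum_l a_{ml}$. We assume that the network is strongly connected. Then there is a unique probability vector $\pi$ with $W^\top\pi=\pi$. Write $J=M^{-1}\one\one^\top$ and define
\[
\rho(W)=\|(I-J)W\|,\qquad \SE(W)=\frac{\|W^\top\one-\one\|}{\sqrt M},\qquad \SE(\pi)=\frac{\|M\pi-\one\|}{\sqrt M}.
\]
Here $\|\cdot\|$ is the Euclidean or spectral norm. The first two quantities appear in Theorem 3 of \citet{wu}. The third satisfies $M\|\pi\|^2=1+\SE^2(\pi)$. The vector $v=M\pi-\one$ is orthogonal to $\one$ and solves $(I-W^\top)v=W^\top\one-\one$. Hence
\begin{equation}\label{eq:se}
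\{1-\rho(W)\}\SE(\pi)\le\SE(W)\le\{1+\rho(W)\}\SE(\pi).
\end{equation}
Fix $\rho\in(0,1)$ and $c_0\ge1$. Let $\mW(\delta)$ be the class of networks with $\rho(W)\le\rho$, diameter at most $c_0\log M$, and $\SE(\pi)\le\delta$.

A {\it $B$-bit algorithm} runs in synchronous rounds. In round $t$, each client broadcasts one string of $B_t$ bits to all its listeners. The lengths are fixed in advance and satisfy $\sum_tB_t\le B$. A client knows its label, its data, the clients it listens to, the messages received so far, and a random seed shared by all clients. Its messages and its final estimator $\wh\theta^{(m)}$ may be any measurable functions of these. The algorithm may also use $M$, $\delta$, and all constants of the model. Local computation is unrestricted.

Throughout, the parameter dimension $p$ is fixed and $M$ is large. Positive constants $c,C$ may change from line to line and never depend on $M$ or $B$.

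\subsection{Homogeneous Data}

Each client holds $n\ge1$ observations, where $N=nM\le M^{c_0}$. All observations are independent with a positive density $f_\theta$. Let $\ell(\theta;x)=-\log f_\theta(x)$, and let $\mL_{(m)}$ be the average of $\ell$ over the data of client $m$. Dots denote derivatives in $\theta$. Let $\Theta\subset\mathbb R^p$ be a closed ball and let $\Theta_0$ be a smaller concentric ball.

\begin{itemize}
\item[(C1)] On a neighborhood of $\Theta$ and for every $x$, the Hessian $\ddot\ell$ is $L$-Lipschitz and satisfies $0\preceq\ddot\ell\preceq LI_p$. For $\theta,\theta'\in\Theta$, we have $E_\theta\dot\ell(\theta)=0$, $E_\theta\|\dot\ell(\theta)\|^4\le L$, and $E_\theta\ddot\ell(\theta')\succeq2\mu I_p$, where $\mu>0$. The Fisher information $\mI(\theta)=E_\theta\dot\ell\dot\ell^\top=E_\theta\ddot\ell$ is continuous.
\end{itemize}

This covers linear regression with Gaussian errors of known variance, as well as logistic and Poisson regression, when the covariates are bounded and nondegenerate. The locally over-parameterized case $n<p$ is allowed. The {\it relative risk} of an algorithm on a network is
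\[
\max_m\ \sup_{\theta\in\Theta_0}\ \frac{N\,E_\theta\|\wh\theta^{(m)}-\theta\|^2}{\tr\{\mI^{-1}(\theta)\}}.
\]
For the global maximum likelihood estimator it tends to one. Let $R(\delta,B)$ be the infimum, over $B$-bit algorithms, of the largest relative risk on $\mW(\delta)$.

The NGD iteration is
\[
\wt\theta^{(t,m)}=\sum_kw_{mk}\wh\theta^{(t,k)},\qquad \wh\theta^{(t+1,m)}=\wt\theta^{(t,m)}-\alpha_t\dot\mL_{(m)}(\wt\theta^{(t,m)}).
\]
We take $\alpha_t=1/L$ once every $C\log M$ rounds and $\alpha_t=0$ otherwise. This is the repeated averaging device used by \citet{berahas}. Estimates are projected onto $\Theta$ before each gradient step and before output. Messages are clipped and rounded to $O(\log M)$ bits. We call the result {\it scheduled NGD}.

\begin{theorem}\label{thm:homo}
(Exact Minimax Efficiency) Assume (C1) and fix $\delta>0$.

(a) Scheduled NGD uses at most $C\log^3M$ bits. Its relative risk is at most $1+\SE^2(\pi)+o(1)$, uniformly on $\mW(\delta)$.

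(b) For each $\eta>0$ there are $c>0$ and $D_0<\infty$ with the following property. For large $M$, every algorithm with $B\le cM$ has relative risk at least $1+\delta^2-\eta$ on some network in $\mW(\delta)$ whose in-degrees and out-degrees are at most $D_0$.

Consequently, $R(\delta,B)\to1+\delta^2$ whenever $C\log^3M\le B=o(M)$.
\end{theorem}

Theorem \ref{thm:homo} is proved in Appendix B.2. It has three consequences. First, NGD is minimax among all algorithms with sublinear communication, including the leading constant. Raising the budget from $C\log^3M$ to $M/\log M$ bits gains nothing. Second, full efficiency throughout the class is possible with such budgets if and only if the imbalance tends to zero. No rate is required. Third, the range of $B$ is sharp up to logarithms. With $CM\log^3M$ bits, the clients can relay all local gradients and run global gradient descent.

\subsection{Heterogeneous Data}

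We next allow an arbitrary allocation of the data. The local losses are now treated as fixed, and the target is the minimizer $\tge$ of $M^{-1}\sum_m\mL_{(m)}$. The amount of heterogeneity is a known number $\zeta>0$.

\begin{itemize}
\item[(C2)] We have $\mu I_p\preceq\ddot\mL_{(m)}\preceq LI_p$ on $\mathbb R^p$ for every $m$. Moreover, $M^{-1}\sum_m\|\dot\mL_{(m)}(\tge)\|^2\le\zeta^2$ and $\|\tge\|\le M^{c_0}\zeta$.
\end{itemize}

Let $R^*(\delta,B)$ be the minimax value of $\max_mE\|\wh\theta^{(m)}-\tge\|^2$ for $B$-bit algorithms. The worst case is taken over $\mW(\delta)$ and over all losses satisfying (C2).

\begin{theorem}\label{thm:hete}
(Communication Threshold) Fix $a>0$. The following hold for large $M$, with constants independent of $\delta\in[0,1]$ and $\zeta$.

(a) If $1\le B\le cM\delta^2$, then $R^*(\delta,B)\ge c\,\delta^2\zeta^2/B$.

(b) If $C\log^3M\le B\le M\delta^2$, then $R^*(\delta,B)\le C\delta^2\zeta^2(\log^3M)/B$.

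(c) If $B\ge C(1+M\delta^2)\log^6M$, then $R^*(\delta,B)\le\zeta^2M^{-a}$.
\end{theorem}

Theorem \ref{thm:hete} is proved in Appendix B.3. Up to logarithms, the error decreases like $1/B$ until it reaches $\zeta^2/M$. It then falls below any prescribed power of $M$. By (\ref{eq:se}), the transition occurs at about $\|W^\top\one-\one\|^2$ bits. In particular, $\SE(W)=O(M^{-1/2})$ permits an error of $o(1/N)$ with polylogarithmic communication. The condition of \citet{wu} for this conclusion was $\SE(W)=o(N^{-1/2})$.

The algorithm in part (c) never learns $\pi$ in full. Repeated averaging returns $\sum_m(1+v_m)y_m$ in place of $\sum_my_m$. We mask the inputs by adding public uniform variables modulo one. The unwanted term $\sum_mv_my_m$ then becomes a small centered noise, and the binary digits of the true sum can be read off one at a time.

\subsection{A General Information Inequality}

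Let $P$ be a distribution on a finite set $\mathcal X_1\times\cdots\times\mathcal X_r$, with support $\Omega$. Join two points of $\Omega$ by an edge if they differ in exactly one coordinate. Call $P$ {\it connected} if this graph is connected. Every distribution with full support is connected.

Let $Z_1,\dots,Z_G$ be independent with law $P$. Terminal $j$ observes $Z^j=(Z_1^j,\dots,Z_G^j)$. A statistic $\Pi$ is {\it rectangular} if each event $\{\Pi=\tau\}$ has the form $\bigcap_j\{Z^j\in R_j(\tau)\}$. The transcript of any deterministic interactive protocol among the terminals is rectangular. Let $H$ denote entropy in natural units.

\begin{theorem}\label{thm:info}
(Information Beyond the Marginals) Let $P$ be connected. Suppose that $h_i:\Omega\to[-1,1]$ satisfies $E\{h_i(Z_i)\mid Z_i^j\}=0$ for all $i$ and $j$. Then every rectangular statistic $\Pi$ satisfies
\[
E\bigg[\Big(E\Big\{\sum_{i=1}^Gh_i(Z_i)\,\Big|\,\Pi\Big\}\Big)^2\bigg]\le C_P\,H(\Pi),
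\]
where $C_P$ depends only on $P$.
\end{theorem}

Theorem \ref{thm:info} is proved in Appendix B.1. The variance of the sum can be of order $G$, but each transmitted bit explains only a bounded amount of it. This has a direct statistical meaning.

\begin{corollary}
(Zero-Rate Fisher Information) Let $P_t$ be a differentiable one-parameter family with a fixed connected support. At a given $t$, let $s$ be the score. Let $s_{\rm add}$ be its $L^2(P_t)$ projection onto the functions $\sum_jg_j(z^j)$. If $C\log G\le k=o(G)$, the largest Fisher information in the transcript of a $k$-bit randomized interactive protocol is $G\{Es_{\rm add}^2+o(1)\}$.
\end{corollary}

\begin{proof}
Condition on the random seed. The score of the transcript is $E\{\sum_is(Z_i)\mid\Pi\}$. Apply Theorem \ref{thm:info} to a multiple of $s-s_{\rm add}$. The $L^2$ norm of this score is then at most $(GEs_{\rm add}^2)^{1/2}+C\sqrt k$. Conversely, the marginal empirical distributions take $O(\log G)$ bits and determine $\sum_is_{\rm add}(Z_i)$. By Cauchy--Schwarz, their information is at least $GEs_{\rm add}^2$.
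\end{proof}

\citet{amari} obtained this formula for two noninteracting terminals with permutation-invariant encoders; see also \citet{han}. For two interacting terminals, \citet{hadar} proved bounds linear in $k$ for binary symmetric and Gaussian pairs. Related bounds for product distributions appear in \citet{cr} and \citet{girish}. The bounds of \citet{zhang} and \citet{barnes} allow many terminals, but their samples are independent given the parameter. We are not aware of a previous version of Theorem \ref{thm:info} for general connected distributions on three or more terminals.

\subsection{Least Favorable Network Structures}\label{sec:net}

We now describe the networks used in the lower bounds. They extend the overlapping listeners of \citet{kuhn}. Fix integers $r\ge2$ and $b\ge\max(10,2r)$, and a large even integer $D$. There are three kinds of clients.

{\sc Peripheral Clients.} There are $M_1$ of these. Each carries a nonempty set $\mA_m\subset\{1,\dots,r\}$, which it does not know.

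{\sc Relays.} These form $r$ disjoint rooted trees. In each tree, level $l\ge1$ has $\lceil M_1/b^l\rceil$ relays, up to the first level with a single relay. Each relay has at most $b$ children on the level below. Level zero consists of the peripheral clients and is common to all trees. A relay above level one listens to all its children. A relay at level one of tree $j$ listens to its child $m$ if and only if $j\in\mA_m$.

{\sc Core Clients.} The remaining $M_0$ clients listen to one another along a simple undirected $D$-regular graph. Its nontrivial adjacency eigenvalues are at most $3\sqrt D$ in absolute value. Such graphs exist for all large $M_0$ \citep{friedman}. Client 1 is in the core and also listens to the $r$ roots.

Finally, the other clients are assigned to core clients as evenly as possible. Each also listens to the $D$ core neighbors of its assigned client.

All information about the periphery reaches the core through the roots. Each root can compute sums over the clients that its tree hears. Adding these sums counts client $m$ exactly $|\mA_m|$ times. Theorem \ref{thm:info} will show that this multiple counting cannot be undone with sublinear communication.

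\section{CONCLUDING REMARKS}

We have shown that network imbalance limits every decentralized algorithm. For homogeneous data and sublinear communication, it inflates the minimax risk by exactly $1+\delta^2$, and NGD incurs no further loss. For heterogeneous data, removing its effect costs about $M\delta^2$ bits per client.

Some questions remain. First, our lower bounds concern the worst network in a class. Particular networks, such as those known to have two-way links, can be much easier. Second, we have not optimized the logarithms in Theorem \ref{thm:hete} or the dependence on $p$. Third, the proof of Theorem \ref{thm:info} uses connectedness, and we do not know whether this assumption can be removed.

\appendix
\section{TECHNICAL LEMMAS}

In Lemmas \ref{lem:basic}--\ref{lem:sum}, the network belongs to $\mW(\delta)$ with $\delta$ bounded, and $a>0$ is any fixed number.

\begin{lemma}\label{lem:basic}
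(i) (Averaging) If client $m$ holds $y_m$ with $|y_m|\le M^a$, all clients can compute $\pi^\top y$ to within $M^{-a}$ using $O(\log^2M)$ bits. (ii) (Flooding) If at most $K$ clients each hold a record of $O(\log M)$ bits, all clients can learn all records using $O(K\log^2M)$ bits.
\end{lemma}

\begin{proof}
Since $W\one=\one$, we have $W^t-\one\pi^\top=(I-\one\pi^\top)\{(I-J)W\}^t$. Its norm is at most $(1+\sqrt M)\rho^t$, so $O(\log M)$ averaging rounds suffice. Multiplication by $W$ does not increase the maximum norm. Thus rounding errors at most add up, and $O(\log M)$ bits per round suffice. For (ii), each client repeats up to $K$ known records in each of $\lceil c_0\log M\rceil$ rounds.
\end{proof}

\begin{lemma}\label{lem:ngd}
Let $\Theta$ be a closed ball contained in $\{\|\theta\|\le M^a\}$. Suppose that $0\preceq\ddot\mL_{(m)}\preceq LI_p$ and $\|\dot\mL_{(m)}\|\le M^a$ on $\Theta$. Suppose also that $\mL_\pi=\sum_m\pi_m\mL_{(m)}$ is $\mu$-strongly convex there. Then scheduled NGD finds its minimizer $\wh\theta_\pi$ on $\Theta$ to within $M^{-a}$ at every client, using $O(\log^3M)$ bits.
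\end{lemma}

\begin{proof}
Let $z_k$ be the projection onto $\Theta$ of the $\pi$-average of the estimates entering the $k$th averaging phase. By Lemma \ref{lem:basic}, every client takes its next gradient step from a point within $O(M^{-a-1})$ of $z_k$. Hence $z_{k+1}$ is the projection of $z_k-L^{-1}\dot\mL_\pi(z_k)+O(M^{-a-1})$. Without the error, this map contracts by $1-\mu/L$ and fixes $\wh\theta_\pi$. Therefore $O(\log M)$ phases suffice, with output taken after an averaging phase.
\end{proof}

The next lemma combines the sketch of \citet{charikar}, modular dithering as used by \citet{nazer}, and digit-by-digit phase recovery as used by \citet{kitaev}.

\begin{lemma}\label{lem:sum}
Suppose that client $m$ holds an integer $x_m$ with $|x_m|\le M^a$. With probability at least $1-M^{-a}$, all clients can compute $\sum_mx_m$ exactly using $O\{(1+M\delta^2)\log^5M\}$ bits.
\end{lemma}

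\begin{proof}
By a common shift, assume $x_m\ge0$. Put $v=M\pi-\one$ and $V=1+M\delta^2\ge\|v\|^2$. Let $\gamma=c/\log M$ and $K=\lceil16V/\gamma^2\rceil$. One use of Lemma \ref{lem:basic}(i), which we refer to as a call, gives $\sum_m(1+v_m)y_m$ to within $1/M$. All random choices below come from the shared seed.

{\it Step 1.} Assign the clients independently and uniformly to $K$ groups, and give them independent random signs $\varepsilon_m$. For a group $S$, the sum $\sum_{m\in S}\varepsilon_m$ is public. One call therefore gives $\sum_{m\in S}\varepsilon_mv_m$. Client $m$ multiplies the value for its group by $\varepsilon_m$. Apart from rounding, this estimates $v_m$ without bias and with variance at most $V/K$. The error exceeds $\gamma/2$ with probability at most $1/4$.

Take the median of $C\log M$ repetitions. With probability $1-O(M^{-a-1})$, each client obtains $\wh v_m$ with $|\wh v_m-v_m|\le\gamma$. The clients with $|\wh v_m|>2\gamma$ then number at most $V/\gamma^2$. They flood their labels and inputs. The remaining clients form a publicly known set and satisfy $|v_m|\le3\gamma$.

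{\it Step 2.} Assign the remaining clients afresh to $K$ groups. For a group $S$, let $V_S=\sum_{m\in S}v_m^2$. Since $e^u\le1+2u$ on $[0,1]$,
\[
E\exp\{V_S/(9\gamma^2)\}\le\exp\{2V/(9K\gamma^2)\}\le2.
\]
Thus all groups satisfy $V_S\le9(a+3)\gamma^2\log M$ with probability $1-O(M^{-a-1})$.

{\it Step 3.} For $k=1,\dots,\lceil C\log M\rceil$, draw independent uniform variables $\xi_{mk}$ on $[0,1)$. Let $y_{mk}$ be the fractional part of $2^{-k}x_m+\xi_{mk}$, minus $1/2$. These variables are independent and uniform on $[-1/2,1/2)$. With $X_S=\sum_{m\in S}x_m$, we have
\[
\sum_{m\in S}(1+v_m)y_{mk}-\sum_{m\in S}(\xi_{mk}-1/2)\equiv2^{-k}X_S+\sum_{m\in S}v_my_{mk}\pmod 1.
\]
One call evaluates the left side. By Hoeffding's inequality, the last sum exceeds $1/6$ in absolute value with probability at most $2\exp\{-1/(18V_S)\}$. For small $c$, the union of these events over $S$ and $k$ has probability $O(M^{-a-1})$. Outside this union, every client knows each $2^{-k}X_S$ modulo one with error less than $1/4$.

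Given $X_S$ modulo $2^{k-1}$, the two possible values of $2^{-k}X_S$ modulo one differ by $1/2$. Induction on $k$ therefore recovers $X_S$. Adding the group sums and the flooded inputs gives the answer. We have used $O(K\log M)$ calls and flooded $O(K)$ records, which gives the stated cost.
\end{proof}

\begin{lemma}\label{lem:net}
Consider the networks of Subsection \ref{sec:net}. For $M_1$ large in terms of $b$, there are at most $2rM_1/b$ relays. Suppose that $M/M_0\le\omega$ for a fixed integer $\omega$, and that $D$ is large in terms of $r,b,\omega,\rho$. Then the following hold for large $M$.

(i) For every choice of the sets $\mA_m$, the network is strongly connected, has bounded degrees, and has diameter at most $\log M$. Moreover, $\rho(W)\le\rho$ and
\[
\SE(\pi)\le(M/M_0-1)^{1/2}+M^{-1/2}.
\]

(ii) Fix a $B$-bit algorithm, its seed, and the data of the core and the relays. Give terminal $j$ the set $\{m:j\in\mA_m\}$ and the data of these clients. The record $\Pi$ of all broadcasts of the roots is rectangular and takes at most $2^{rB}$ values. It determines $\wh\theta^{(1)}$.
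\end{lemma}

\begin{proof}
Each tree has at most $M_1/(b-1)+\log_bM_1+1$ relays, which gives the count.

(i) Information from a client outside the core reaches client 1 through a tree. It then crosses the core and reaches any client in one more step. For $D\ge900$, the eigenvalue bound gives core diameter at most $\log_{10}M+1$. The total diameter is thus at most $2\log_{10}M+4\le\log M$. All degrees are at most $\omega D+b$.

Let $u$ be the uniform probability vector on the core. Let $W_0$ be the weighting matrix obtained by keeping only the links from core clients. Each row of the core matrix is repeated at most $\omega$ times in $W_0$. Hence $\|W_0-\one u^\top\|\le3\sqrt{\omega/D}$. The absolute row sums of $W-W_0$ are at most $2b/D$, and its absolute column sums are at most $\omega b/D$. For large $D$, it follows that $\|W-\one u^\top\|\le\min(\rho,1/2)$. This also bounds $\rho(W)$. Next,
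\[
\pi-u=(W-\one u^\top)^\top(\pi-u)+(W^\top u-u).
\]
Only one core row differs between $W$ and $W_0$. Thus $\|W^\top u-u\|\le2r/(DM_0)\le1/(2M)$, and $\|\pi-u\|\le1/M$. The triangle inequality gives the bound on $\SE(\pi)$.

(ii) Fix a candidate record $\tau$. The core listens only to itself and to the roots, so $\tau$ determines all core messages and outputs. Given these messages, the broadcasts of a peripheral client depend only on its own data. Terminal $j$ can therefore compute all broadcasts of tree $j$. By induction on the rounds, $\Pi=\tau$ if and only if, for every $j$, the computed broadcasts of root $j$ agree with $\tau$. The $j$th condition involves only the input of terminal $j$.
\end{proof}

We draw the sets $\mA$ from the following law. The size $|\mA|$ equals $l\in\{1,\dots,r\}$ with probability proportional to $l^{-2}$. Given its size, $\mA$ is uniform. Then
\[
\epsilon_r=(E|\mA|)^2/E|\mA|^2\le(1+\log r)^2/r\to0\qquad(r\to\infty).
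\]
Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\begin{lemma}\label{lem:hidden}
Let $\mA_i$ have this law and let $K_i$ be uniform on $\{1,\dots,K\}$, all independently for $i\le G$. Put $Z_i^j=K_i$ if $j\in\mA_i$, and $Z_i^j=0$ otherwise. Let $t_i:\{1,\dots,K\}\to[-T,T]$ have average zero. If $\Pi$ is rectangular with at most $2^{rB}$ values, then
\[
\Big\|E\Big\{\sum_it_i(K_i)\,\Big|\,\Pi\Big\}\Big\|_2\le\Big\{\epsilon_r\sum_iEt_i^2(K_i)\Big\}^{1/2}+C_{r,K}T\sqrt B.
\]
\end{lemma}

\begin{proof}
The support consists of the nonzero vectors whose nonzero entries are all equal. It is connected: one can delete entries until one remains, change its value, and then add or delete entries.

Let $\lambda=E|\mA|/E|\mA|^2$ and $h_i=t_i(K_i)(1-\lambda|\mA_i|)$. By symmetry, $E(|\mA|\mid j\in\mA)=1/\lambda$. Thus $h_i$ has mean zero given any nonzero value of $Z_i^j$. It also has mean zero given $Z_i^j=0$, because $K_i$ is independent of $\mA_i$. Theorem \ref{thm:info} applies to $h_i/(rT)$ and gives the second term. The remainder $\sum_i\lambda|\mA_i|t_i(K_i)$ has independent centered summands, and its $L^2$ norm is the first term.
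\end{proof}

\section{PROOFS OF THE THEOREMS}

\subsection{Proof of Theorem \ref{thm:info}}

This proof does not use Appendix A. We reveal side information that makes the terminals independent, an idea from \citet{raz} and \citet{bar}. Its use along the edges of a connected support is related to \citet{dinur}. Step 3 adapts the pinning argument of \citet{montanari}. The main new ingredient is the exact cancellation in Step 5. Constants depend only on $P$, and $I(\cdot\,;\cdot\mid\cdot)$ denotes conditional mutual information. We may assume $|\Omega|\ge2$.

{\it Step 1 (Side information).} Let $\mathcal E$ be the edge set of $\Omega$, and write $e=\{e^+,e^-\}$. Put $p_0=\min_{z\in\Omega}P(z)$ and $s_0=p_0/(2|\mathcal E|)$. For $s\in[s_0,2s_0]$, generate a set $U_i$ from $Z_i$ using independent randomness. Given $Z_i=z$, each edge containing $z$ is chosen with probability $s/\{2P(z)\}$. Otherwise $U_i=\{z\}$.

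Each edge then has probability $s$. Given $U=(U_1,\dots,U_G)$, the $Z_i$ are independent and uniform on the sets $U_i$. Put $\sigma_i=\pm1$ if $U_i=e$ and $Z_i=e^\pm$. Put $\sigma_i=0$ if $U_i$ is a singleton.

Let $U_{-i}$ omit $U_i$, and define
\[
F_i(z)=\Pr(Z_i=z\mid\Pi,U_{-i})/P(z),\qquad F_i(e)=\{F_i(e^+)+F_i(e^-)\}/2.
\]
Then $0\le F_i\le1/p_0$ and $\sum_zP(z)F_i(z)=1$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\Pr(U_i=e\mid\Pi,U_{-i})=sF_i(e),\qquad \Pr(Z_i=e^\pm\mid\Pi,U_{-i},U_i=e)=\frac{F_i(e^\pm)}{2F_i(e)}.
\end{equation}
Terms corresponding to events of probability zero are omitted throughout.

{\it Step 2 (Single coordinates).} Let $\bar\sigma_i=E(\sigma_i\mid\Pi,U)$. Conditional independence gives $\sum_iI(Z_i;\Pi\mid U)\le H(\Pi)$. Pinsker's inequality then gives $\sum_iE\bar\sigma_i^2\le2H(\Pi)$. By (\ref{eq:bayes}),
\[
E(\bar\sigma_i^2\mid\Pi,U_{-i})=\sum_e\frac{s\{F_i(e^+)-F_i(e^-)\}^2}{4F_i(e)}\ge c\|F_i-1\|_\infty^2.
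\]
The inequality holds because $F_i$ is bounded, the graph is connected, and $\min F_i\le1\le\max F_i$. Hence, for every $s\in[s_0,2s_0]$,
\begin{equation}\label{eq:single}
\sum_iE\big(\bar\sigma_i^2+\|F_i-1\|_\infty^2\big)\le CH(\Pi).
\end{equation}

{\it Step 3 (Pairs of coordinates).} Let $\Phi(s)=\sum_iI(Z_i;\Pi\mid U_{-i})$. Relative entropy is at most the chi-square divergence, so (\ref{eq:single}) gives $0\le\Phi(s)\le CH(\Pi)$.

The entropy $H(Z_i\mid\Pi,U_{-i}=u)$ does not depend on $s$. The law of each $U_k$ is affine in $s$, and at $s=0$ it is the law of $\{Z_k\}$. Differentiate $H(Z_i\mid\Pi,U_{-i})$ through the law of $U_k$ and multiply by $s$. The result is the entropy lost on replacing $U_k$ by $Z_k$, namely $I(Z_i;Z_k\mid\Pi,U_{-i})$. Summing these terms over $i\ne k$ gives $-s\Phi'(s)$. By the mean value theorem, some $s\in[s_0,2s_0]$ therefore satisfies
\begin{equation}\label{eq:pair}
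\sum_{i\ne k}I(Z_i;Z_k\mid\Pi,U_{-i})\le CH(\Pi).
\end{equation}
Fix this $s$.

{\it Step 4 (Reduction to covariances).} Since $Eh_i=0$ and the graph is connected, there are numbers $|\phi_i(e)|\le C$ such that
\begin{equation}\label{eq:flow}
\frac12\sum_e\phi_i(e)\{g(e^+)-g(e^-)\}=\sum_zP(z)h_i(z)g(z)\qquad\text{for all }g.
\end{equation}
Indeed, one can route the signed mass $Ph_i$ along a spanning tree. Put $x_i=\phi_i(U_i)/s$ if $U_i$ is an edge, and $x_i=0$ otherwise. Then $E(x_i\sigma_i\mid Z_1,\dots,Z_G)=h_i(Z_i)$. Let $\Gamma$ be the covariance matrix of $\sigma$ given $(\Pi,U)$. By Jensen's inequality, the quantity in the theorem is at most
\begin{equation}\label{eq:target}
E\big[\{E(x^\top\sigma\mid\Pi,U)\}^2\big]=\sum_iEx_i^2-E(x^\top\Gamma x).
\end{equation}

For each edge, define a polynomial in the vector $F=(F(z))_{z\in\Omega}$ by
\[
Q_e(F)=F(e)\prod_{z\notin e}F(z)\prod_{z\in\Omega}F(z).
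\]
Put $\wt x_i=x_iQ_{U_i}(F_i)$, interpreted as zero when $U_i$ is a singleton. On $[0,1/p_0]^\Omega$, each $Q_e$ is Lipschitz, and $Q_e(\one)=1$. Thus
\begin{equation}\label{eq:tilde}
|\wt x_i-x_i|\le C\|F_i-1\|_\infty,\qquad \wt x_i^2\le C\min_zF_i(z).
\end{equation}
Since $\Gamma$ is positive semidefinite, $x^\top\Gamma x\ge\wt x^\top\Gamma(2x-\wt x)$. Also $\Gamma_{ii}=1-\bar\sigma_i^2$ when $U_i$ is an edge. Therefore (\ref{eq:target}) is at most
\begin{equation}\label{eq:split}
\sum_iE\{x_i^2\bar\sigma_i^2+(x_i-\wt x_i)^2\}-\sum_{i\ne k}E\{\wt x_i\Gamma_{ik}(2x_k-\wt x_k)\}.
\end{equation}
The first sum is at most $CH(\Pi)$, by (\ref{eq:single}) and (\ref{eq:tilde}).

{\it Step 5 (Exact cancellation).} We claim that, for $i\ne k$,
\begin{equation}\label{eq:cancel}
E(\wt x_i\Gamma_{ik}\mid\Pi,U_{-i})=0.
\end{equation}
Fix $\Pi=\tau$ and $U_{-i}$. The claim is trivial unless $\Lambda=\prod_zF_i(z)>0$ and $U_k$ is an edge. Let $j$ be the coordinate in which the endpoints of $U_k$ differ. Define $\psi(z)=E(\sigma_k\mid\Pi,U_{-i},Z_i=z)$.

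Given only $U_{-i}$ and $Z_i=z$, each remaining random choice affects just one terminal. Hence $Z^1,\dots,Z^r$ are independent. The law of $Z^j$ depends on $z$ only through $z^j$. Conditioning further on $\Pi=\tau$ conditions this law on $R_j(\tau)$. Since $\sigma_k$ is determined by $Z^j$ and $U_k$, the value $\psi(z)$ depends only on $z^j$. The assumption on $h_i$ now gives $\sum_zP(z)h_i(z)\psi(z)=0$.

On $\{U_i=e\}$, formula (\ref{eq:bayes}) and the definition of $Q_e$ give
\[
\Gamma_{ik}=\frac{F_i(e^+)F_i(e^-)}{2F_i(e)^2}\{\psi(e^+)-\psi(e^-)\},\qquad \wt x_i=\frac{\phi_i(e)}s\,\frac{\Lambda^2F_i(e)}{F_i(e^+)F_i(e^-)}.
\]
Multiply these by the conditional probability $sF_i(e)$ and sum over $e$. The result is $(\Lambda^2/2)\sum_e\phi_i(e)\{\psi(e^+)-\psi(e^-)\}$. This vanishes by (\ref{eq:flow}), proving (\ref{eq:cancel}).

{\it Step 6 (The remainder).} Let $x^*$ be any bounded function of $(\Pi,U_{-i})$. Note that $x_k$ is such a function. By (\ref{eq:cancel}),
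\begin{equation}\label{eq:rem}
\big|E\{\wt x_i\Gamma_{ik}(2x_k-\wt x_k)\}\big|=\big|E\{\wt x_i\Gamma_{ik}(\wt x_k-x^*)\}\big|\le E\Gamma_{ik}^2+E\{\wt x_i^2(\wt x_k-x^*)^2\}.
\end{equation}
Pinsker's inequality gives
\[
E\Gamma_{ik}^2\le2I(Z_i;Z_k\mid\Pi,U)\le2I(Z_i;Z_k\mid\Pi,U_{-i}).
\]
The second inequality follows from the chain rule, since $U_i$ is generated from $Z_i$ alone.

For the other term, condition on $\mG=(\Pi,(U_l)_{l\ne i,k})$. Let $\bar F(z)=\Pr(Z_i=z\mid\mG)/P(z)=E\{F_i(z)\mid\mG\}$. By (\ref{eq:tilde}), $E(\wt x_i^2\mid\mG)\le C\min\bar F$. If this minimum is zero, take $x^*=0$, and there is nothing to bound. Otherwise let $\nu_z$ be the law of $Z_k$ given $\mG$ and $Z_i=z$. Fix $z_0\in\Omega$ and take $x^*=x_kQ_{U_k}(\nu_{z_0}/P)$. This is a function of $(\Pi,U_{-i})$.

The distribution $PF_k$ is a convex combination of the $\nu_z$. The Lipschitz property of $Q_e$ and connectedness therefore give $|\wt x_k-x^*|\le C\sum_e\|\nu_{e^+}-\nu_{e^-}\|_1$. Hence
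\[
E\{\wt x_i^2(\wt x_k-x^*)^2\mid\mG\}\le C(\min\bar F)\sum_e\|\nu_{e^+}-\nu_{e^-}\|_1^2.
\]
Given $\mG$, the event $U_i=e$ has probability $s\bar F(e)$. On this event, the endpoints have probabilities $q_e^\pm=\bar F(e^\pm)/\{2\bar F(e)\}$. Another application of Pinsker's inequality yields
\begin{align*}
I(Z_k;Z_i\mid\Pi,U_{-k})&\ge E\sum_e\frac{s\bar F(e)q_e^+q_e^-}2\|\nu_{e^+}-\nu_{e^-}\|_1^2\\
&\ge\frac s8E\Big\{(\min\bar F)\sum_e\|\nu_{e^+}-\nu_{e^-}\|_1^2\Big\}.
\end{align*}
Thus (\ref{eq:rem}) is at most $C\{I(Z_i;Z_k\mid\Pi,U_{-i})+I(Z_k;Z_i\mid\Pi,U_{-k})\}$. By (\ref{eq:pair}), the second sum in (\ref{eq:split}) is at most $CH(\Pi)$ in absolute value. \qed

\subsection{Proof of Theorem \ref{thm:homo}}

{\it Part (a).} Let $\theta\in\Theta_0$ be the true parameter. The loss $\mL_\pi$ is a weighted average of $N$ independent terms. The squared weights sum to $\{1+\SE^2(\pi)\}/N$. Hence $g=\dot\mL_\pi(\theta)$ has mean zero, covariance $\{1+\SE^2(\pi)\}\mI(\theta)/N$, and $E\|g\|^4\le CN^{-2}$. Take $a=c_0+1$ and consider the event
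\[
\|g\|\le N^{-1/8},\qquad\sup_\Theta\|\ddot\mL_\pi-E_\theta\ddot\ell\|\le N^{-1/4},\qquad\max_m\sup_\Theta\|\dot\mL_{(m)}\|\le M^a.
\]
Its complement has probability $o(1/N)$, uniformly in $\theta$ and $W$. For the first and third conditions, use Markov's inequality with fourth moments and the bound on $\ddot\ell$. For the second, use Hoeffding's inequality on a net of mesh $cN^{-1/4}$, followed by the Lipschitz condition. The outputs lie in $\Theta$, so the complement contributes $o(1/N)$ to the mean squared error.

On the event, $\mL_\pi$ is $\mu$-strongly convex, and $\|\wh\theta_\pi-\theta\|\le\|g\|/\mu=o(1)$. Thus $\wh\theta_\pi$ is interior to $\Theta$. Taylor's formula gives $\wh\theta_\pi-\theta=-\{\mI(\theta)+o(1)\}^{-1}g$, with a uniform remainder. Lemma \ref{lem:ngd} and the covariance of $g$ now prove (a).

{\it Part (b).} Fix $0<\beta<\delta^2/(1+\delta^2)$ and $\epsilon\in(0,1)$. Choose $r$ with $\epsilon_r\le\epsilon^2$. Choose $b$ with $\beta(1+2r/b)<\delta^2/(1+\delta^2)$, and put $M_1=\lfloor\beta M\rfloor$. Then $M/M_0$ is at most a constant smaller than $1+\delta^2$. By Lemma \ref{lem:net}, all resulting networks lie in $\mW(\delta)$ and have bounded degrees. Draw the sets $\mA_m$ independently from the law preceding Lemma \ref{lem:hidden}. It suffices to bound the risk of client 1 averaged over these networks.

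Let $Y_0$ consist of the seed and the data of the core and the relays. The output of client 1 is a function of $Y=(Y_0,\Pi)$. Under (C1), the model is differentiable in quadratic mean with continuous information \citep[Lemma 7.6]{vdv}. Expectations of bounded statistics are therefore continuously differentiable, and can be differentiated under the integral. In particular, the likelihood of $Y$ is continuously differentiable. Its score is the score of $Y_0$ plus the conditional expectation of the peripheral score given $Y$. These two terms are uncorrelated, since the peripheral score has mean zero given $Y_0$.

Fix $\theta$ and a direction in $\mathbb R^p$. Let $s_m$ be the score of the data of peripheral client $m$ in this direction, normalized to variance one. Then $Es_m^4\le C$, uniformly in $\theta$, $n$, and the direction. Clip $s_m$ at $\pm T$ and center the result to obtain $s_m'$. For $T$ large in terms of $\epsilon$, we have
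\[
|s_m'|\le2T,\qquad E(s_m')^2\le1,\qquad E(s_m-s_m')^2\le\epsilon^2.
\]

To reduce to a finite alphabet, fix an integer $K\ge\epsilon^{-2}$. Generate $K$ independent candidate datasets for each peripheral client, and give it the candidate with a uniform index $K_m$. This does not change the law of its data. Write $s_m'=\bar s_m+t_m(K_m)$, where $\bar s_m$ is the average of $s_m'$ over the candidates. Then $E\bar s_m^2\le\epsilon^2$ and $Et_m^2(K_m)\le1$. Each $t_m$ has average zero and is bounded by $4T$.

Condition on $Y_0$ and on all candidates. By Lemma \ref{lem:net}(ii), Lemma \ref{lem:hidden} applies to $\sum_mt_m(K_m)$. The sums $\sum_m(s_m-s_m')$ and $\sum_m\bar s_m$ have independent centered terms. Jensen's inequality and the triangle inequality therefore give
\[
\Big\|E\Big(\sum_ms_m\,\Big|\,Y\Big)\Big\|_2\le3\epsilon\sqrt{M_1}+C\sqrt B\le4\epsilon\sqrt M,
\]
provided that $B\le cM$ with $c$ small. Hence the Fisher information of $Y$ satisfies
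\[
\mI_Y(\theta)\preceq n(M-M_1+16\epsilon^2M)\,\mI(\theta).
\]

Let $q$ be a smooth prior supported on a small ball in $\Theta_0$, with finite Fisher information $\mI_q$. The van Trees inequality \citep{gill} states that
\[
\int E_\theta\|\wh\theta^{(1)}-\theta\|^2q(\theta)\,d\theta\ge\tr\bigg[\Big\{\int\mI_Y(\theta)q(\theta)\,d\theta+\mI_q\Big\}^{-1}\bigg].
\]
Let $M\to\infty$, and then shrink the ball using the continuity of $\mI$. The largest relative risk on our networks has lower limit at least $(1-\beta+16\epsilon^2)^{-1}$, uniformly over the algorithms. This exceeds $1+\delta^2-\eta$ when $\epsilon$ is small and $\beta$ is close to $\delta^2/(1+\delta^2)$. \qed

\subsection{Proof of Theorem \ref{thm:hete}}

Replacing $\mL_{(m)}(\theta)$ by $\zeta^{-2}\mL_{(m)}(\zeta\theta)$, we may assume $\zeta=1$.

{\it Part (a).} Fix $r\ge5$ with $\epsilon_r\le1/8$. Take $b=2r$ and $M_1=\lfloor M\delta^2/10\rfloor$. For small $c$, the assumption $1\le B\le cM\delta^2$ makes $M\delta^2$ as large as needed. At most $M\delta^2/5$ clients lie outside the core. Lemma \ref{lem:net} gives $\SE(\pi)\le\delta/2+M^{-1/2}\le\delta$, so the networks lie in $\mW(\delta)$.

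Let $G=\lceil C_1B\rceil$ for a large constant $C_1$. For small $c$ we have $G\le M_1$. Form $G$ groups of $l=\lfloor M_1/G\rfloor$ peripheral clients. Clients in group $i$ share a random set $\mA_i$ and a uniform sign $t_i$, all independent. Leftover peripheral clients have $\mA_m=\{1\}$. Set $y_m=t_iy$ in group $i$, where $y^2=M/(\mu^2Gl)$, and set $y_m=0$ elsewhere. For a fixed unit vector $u$, take
\[
\mL_{(m)}(\theta)=\mu\|\theta-y_mu\|^2/2.
\]
Condition (C2) holds, and $\tge=(yl/M)(\sum_it_i)u$.

Fix the seed and apply Lemmas \ref{lem:net}(ii) and \ref{lem:hidden} with $K=2$. We obtain $\|E(\sum_it_i\mid\Pi)\|_2^2\le G/4+CB\le G/2$. Thus every function of $\Pi$ estimates $\sum_it_i$ with mean squared error at least $G/2$. Consequently,
\[
E\|\wh\theta^{(1)}-\tge\|^2\ge\Big(\frac{yl}M\Big)^2\frac G2=\frac l{2\mu^2M}\ge\frac{c\delta^2}B.
\]

{\it Part (b).} Here $\delta^2\ge1/M$. Strong convexity and Cauchy--Schwarz give
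\[
\mu\|\wh\theta_\pi-\tge\|\le\Big\|\sum_m(\pi_m-1/M)\dot\mL_{(m)}(\tge)\Big\|\le\delta.
\]
Apply Lemma \ref{lem:ngd} on the ball $\{\|\theta\|\le2M^{c_0}\}$. Client 1 obtains a ball $\mathcal B$ of radius $2\delta/\mu$ that contains $\tge$. Within distance $\delta$ of $\mathcal B$, the gradients $g_m=\dot\mL_{(m)}(\theta)$ satisfy $\sum_m(1+\|g_m\|^2)\le C_2M$ and $\|M^{-1}\sum_mg_m\|\le C\delta$.

Start from the center of $\mathcal B$. In iteration $t$, client 1 floods the current point $\theta_t$. Each client volunteers independently with probability $q_m=(1+\|g_m\|^2)/(C_2M)$. Since $\sum_mq_m\le1$, there are at most $C\log M$ volunteers with probability at least $1-M^{-4}$. They flood their labels and gradients. Lemma \ref{lem:basic}(i) gives $\sum_m\pi_mg_m$. Applied to indicator vectors, it also gives $\pi_m$ for each volunteer. The iteration costs $O(\log^3M)$ bits. Client 1 forms
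\[
\wh g=\sum_m\pi_mg_m+\sum_{m\ {\rm volunteers}}(1/M-\pi_m)g_m/q_m.
\]
This is unbiased for the global gradient. Its total variance is at most $C_2M\sum_m(1/M-\pi_m)^2\le C_2\delta^2$. Hence $E\|\wh g\|^2\le C\delta^2$.

Let $\theta_{t+1}$ be the projection of $\theta_t-\wh g/(\mu t)$ onto $\mathcal B$. For $d_t=E\|\theta_t-\tge\|^2$, strong convexity gives
\[
d_{t+1}\le(1-2/t)d_t+C\delta^2/t^2+CM^{-4}.
\]
The last term covers the event of too many volunteers. It also covers rounding, because all quantities, including $1/q_m$, are bounded by a power of $M$. For $t\le M$, it is absorbed by the second term. Since $d_1,d_2\le C\delta^2$, induction gives $d_t\le C\delta^2/t$. Run a number of iterations of order $B/\log^3M$ and flood the final point.

{\it Part (c).} Run gradient descent on $M^{-1}\sum_m\mL_{(m)}$ from zero, with learning rate $1/L$ and projection onto $\{\|\theta\|\le M^{c_0}\}$. Round the local gradients to multiples of $M^{-a-1}$, and add them coordinatewise using Lemma \ref{lem:sum}. If all sums are correct, the clients hold identical iterates. After $O(\log M)$ iterations, their error is $O(M^{-a-1})$. Choose the exponent in Lemma \ref{lem:sum} so that the total failure probability is at most $M^{-a-2c_0-1}$. Failure then contributes $O(M^{-a-1})$ to the mean squared error. The total cost is $O\{(1+M\delta^2)\log^6M\}$ bits. \qed

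\renewcommand\refname{REFERENCES}
\begin{thebibliography}{99}\small
\bibitem[Amari(1989)]{amari} Amari, S. (1989), ``Fisher information under restriction of Shannon information in multi-terminal situations,'' {\it Annals of the Institute of Statistical Mathematics}, 41.
\bibitem[Bar-Yossef et al.(2004)]{bar} Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004), ``An information statistics approach to data stream and communication complexity,'' {\it Journal of Computer and System Sciences}, 68.
\bibitem[Barnes et al.(2019)]{barnes} Barnes, L. P., Han, Y., and \"Ozg\"ur, A. (2019), ``Lower bounds for learning distributions under communication constraints via Fisher information,'' arXiv:1902.02890.
\bibitem[Berahas et al.(2019)]{berahas} Berahas, A. S., Bollapragada, R., Keskar, N. S., and Wei, E. (2019), ``Balancing communication and computation in distributed optimization,'' {\it IEEE Transactions on Automatic Control}, 64.
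\bibitem[Chakrabarti and Regev(2012)]{cr} Chakrabarti, A., and Regev, O. (2012), ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance,'' {\it SIAM Journal on Computing}, 41.
\bibitem[Charikar et al.(2004)]{charikar} Charikar, M., Chen, K., and Farach-Colton, M. (2004), ``Finding frequent items in data streams,'' {\it Theoretical Computer Science}, 312.
\bibitem[Dinur et al.(2017)]{dinur} Dinur, I., Harsha, P., Venkat, R., and Yuen, H. (2017), ``Multiplayer parallel repetition for expanding games,'' in {\it ITCS}.
\bibitem[Friedman(2008)]{friedman} Friedman, J. (2008), ``A proof of Alon's second eigenvalue conjecture and related problems,'' {\it Memoirs of the American Mathematical Society}, 195.
\bibitem[Gill and Levit(1995)]{gill} Gill, R. D., and Levit, B. Y. (1995), ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' {\it Bernoulli}, 1.
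\bibitem[Girish et al.(2023)]{girish} Girish, U., Sinha, M., Tal, A., and Wu, K. (2023), ``Fourier growth of communication protocols for XOR functions,'' in {\it FOCS}.
\bibitem[Gu and Chen(2024)]{gu} Gu, J., and Chen, S. X. (2024), ``Statistical inference for decentralized federated learning,'' {\it Annals of Statistics}, 52.
\bibitem[Hadar et al.(2019)]{hadar} Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019), ``Communication complexity of estimating correlations,'' in {\it STOC}; arXiv:1901.09100.
\bibitem[Han and Amari(1998)]{han} Han, T. S., and Amari, S. (1998), ``Statistical inference under multiterminal data compression,'' {\it IEEE Transactions on Information Theory}, 44.
\bibitem[Hendrickx and Tsitsiklis(2015)]{hendrickx} Hendrickx, J. M., and Tsitsiklis, J. N. (2015), ``Fundamental limitations for anonymous distributed systems with broadcast communications,'' in {\it Allerton Conference}.
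\bibitem[Kempe et al.(2003)]{kempe} Kempe, D., Dobra, A., and Gehrke, J. (2003), ``Gossip-based computation of aggregate information,'' in {\it FOCS}.
\bibitem[Kitaev(1995)]{kitaev} Kitaev, A. Y. (1995), ``Quantum measurements and the Abelian stabilizer problem,'' arXiv:quant-ph/9511026.
\bibitem[Kuhn and Oshman(2011)]{kuhn} Kuhn, F., and Oshman, R. (2011), ``The complexity of data aggregation in directed networks,'' in {\it DISC}.
\bibitem[Liang et al.(2025)]{liang} Liang, L., Chen, X., Luo, G., and Yuan, K. (2025), ``Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks,'' in {\it ICML}; arXiv:2506.04600.
\bibitem[Mai and Abed(2016)]{mai} Mai, V. S., and Abed, E. H. (2016), ``Distributed optimization over weighted directed graphs using row stochastic matrix,'' in {\it American Control Conference}.
\bibitem[Montanari(2008)]{montanari} Montanari, A. (2008), ``Estimating random variables from random sparse observations,'' {\it European Transactions on Telecommunications}, 19.
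\bibitem[Nazer and Gastpar(2011)]{nazer} Nazer, B., and Gastpar, M. (2011), ``Compute-and-forward: harnessing interference through structured codes,'' {\it IEEE Transactions on Information Theory}, 57.
\bibitem[Nedi\'c and Olshevsky(2015)]{nedic} Nedi\'c, A., and Olshevsky, A. (2015), ``Distributed optimization over time-varying directed graphs,'' {\it IEEE Transactions on Automatic Control}, 60.
\bibitem[Raz(1998)]{raz} Raz, R. (1998), ``A parallel repetition theorem,'' {\it SIAM Journal on Computing}, 27.
\bibitem[Richards and Rebeschini(2019)]{richards} Richards, D., and Rebeschini, P. (2019), ``Optimal statistical rates for decentralised non-parametric regression with linear speed-up,'' in {\it NeurIPS}.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998), {\it Asymptotic Statistics}, Cambridge University Press.
\bibitem[Wu et al.(2022)]{wu} Wu, S., Huang, D., and Wang, H. (2022), ``Network gradient descent algorithm for decentralized federated learning,'' arXiv:2205.08364.
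\bibitem[Xin et al.(2019)]{xin} Xin, R., Xi, C., and Khan, U. A. (2019), ``FROST: fast row-stochastic optimization with uncoordinated step-sizes,'' {\it EURASIP Journal on Advances in Signal Processing}.
\bibitem[Yuan et al.(2016)]{yuan} Yuan, K., Ling, Q., and Yin, W. (2016), ``On the convergence of decentralized gradient descent,'' {\it SIAM Journal on Optimization}, 26.
\bibitem[Zhang et al.(2013)]{zhang} Zhang, Y., Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2013), ``Information-theoretic lower bounds for distributed statistical estimation with communication constraints,'' in {\it NeurIPS}.
\end{thebibliography}

\end{document}
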